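# A Fixed-Parameter Construction of Polytrees from Databases Based on an MDL Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the selection of a Bayesian network of minimum description length (MDL) when some attributes may have several parents. Suzuki's extension of the Chow and Liu algorithm solves the problem when each of the $R$ attributes has at most one parent. For polytrees with $k$ further arcs, called $k$-branchings, the best previous time bound is $O(R^{3k+4})$, and it has been asked whether $k$ can be removed from the exponent. We give a randomized algorithm that comes within $\varepsilon$ bits of the minimum description length in time $2^k$ times a polynomial in the input size and $1/\varepsilon$. For polynomially bounded integer scores it finds an exact optimum. The algorithm rests on a matrix-tree theorem for polytrees in characteristic two.

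## 1 INTRODUCTION

The aim of this paper is to enlarge the set of Bayesian networks over which description length can be minimized in polynomial time.

Suppose that a database holds $n$ records, each with attributes indexed by $V=\{1,\dots,R\}$, and that attribute $v$ takes $\alpha_v\le\alpha$ values. To infer missing values in a record, one first selects a model $g=(\pi_1,\dots,\pi_R)$, where $\pi_v$ is the parent set of $v$. The MDL criterion of Suzuki [1] is

$$
l(g)=\sum_{v\in V}l_v(\pi_v),\qquad
l_v(S)=n\hat H(X^{(v)}\mid X^{(S)})+\frac{\log n}{2}(\alpha_v-1)\prod_{u\in S}\alpha_u ,\tag{1}
$$

where $\hat H$ is the empirical conditional entropy and logarithms have base two. Extending Chow and Liu [2], he showed that a greedy algorithm minimizes (1) over the forests in which each attribute has at most one parent [1, Theorem 8].

Such a forest cannot express the joint effect of two causes. Suppose that the records $000,011,101,110$ occur equally often. The attributes are then pairwise independent, so the best forest has no edge and has length $3n+\frac32\log n$. Giving the third attribute two parents lowers the length to $2n+3\log n$.

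Polytrees, the networks without undirected cycles, can express such effects. However, Dasgupta [3] proved that learning them is NP-hard even with at most two parents per node. Gaspers, Koivisto, Liedloff, Ordyniak and Szeider [4] therefore studied the set $G_k$ of *$k$-branchings*. These are the polytrees whose *excess*

$$
e(g)=\sum_{v\in V}\max\{|\pi_v|-1,\,0\}\tag{2}
$$

is at most $k$. Suzuki's model set is $G_0$. By guessing the large parent sets and applying matroid intersection, they optimize over $G_k$ in time $O(R^{3k+4})$; see also Safaei, Maňuch and Stacho [5]. They ask whether time $f(k)\,\mathrm{poly}(R)$ is possible when each node has at most two parents [4, Section 5]. They obtain such a bound when the arcs into nodes with several parents form a single in-tree and each node has a bounded number of candidate parent sets.

Later exact algorithms for polytrees [6,7] are exponential in $R$ or in the number of nodes that may receive parents. Determinantal sieving [8], applied directly, is exponential in the number of arcs. Each of these quantities can be about $R$ even when $k=1$.

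We remove $k$ from the exponent of $R$, with no condition on the arrangement of the extra arcs. For candidate parent sets of total size $L$ and integer costs in $\{0,\dots,W\}$, a randomized algorithm finds an optimal $k$-branching in time

$$
2^k\,\mathrm{poly}(L,W)
$$

(Theorem 4). For the criterion (1) with at most two parents per attribute, it comes within $\varepsilon$ bits of the minimum in time

$$
\tilde O\big(2^k(k+1)^3R^6(n+\alpha)/\varepsilon\big)
$$

(Theorem 5), where $\tilde O$ omits polylogarithmic factors in the input parameters. The range of polynomial time thus grows from constant $k$ to $k=O(\log(nR))$.

This answers the question of [4] for randomized algorithms and polynomially bounded integer scores, for every fixed bound on the number of parents. For arbitrary scores we obtain an approximation scheme. The algorithm of [4] is deterministic and exact for arbitrary scores, and we do not obtain those two properties.

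The main step is Theorem 2, which expresses a sum over polytrees as one Jacobian determinant. Several of its ingredients are known. Tutte [9] proved the case $k=0$. The description of trees by products of square-zero variables is that of Grassmann calculus [10,11], and a Jacobian evaluated at a fixed point is familiar from Good's inversion formula [12]. Our extraction of multilinear terms in characteristic two follows Koutis [13], Williams [14], Björklund et al. [15], and Eiben, Koana and Wahlström [8]. The last authors also give fixed-parameter algorithms, by other methods, for the related task of combining a large matching with a few triangles [16]. The new point here is that only $k$ variables have to be sieved, however many arcs the polytree has.

## 2 DISCUSSION WITHOUT ASSUMING A LENGTH FUNCTION

We begin with a way of summing over all $k$-branchings that does not depend on the selection criterion.

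### 2.1 POLYTREES REPRESENTED AS SPANNING TREES

Each $v\in V$ has a list $\mathcal P_v$ of candidate parent sets $S\subseteq V\setminus\{v\}$, with $\emptyset\in\mathcal P_v$. Put

$$
L=\sum_{v\in V}\sum_{S\in\mathcal P_v}(1+|S|).
$$

A model chooses $\pi_v\in\mathcal P_v$ for each $v$. Its *skeleton* is the multigraph with one edge $\{u,v\}$ for each $v$ and each $u\in\pi_v$. The model is a polytree if its skeleton has no cycle, where two parallel edges count as a cycle. From now on $G_k$ refers to these lists. A polytree has fewer than $R$ arcs, so we assume $0\le k\le R$.

Add an auxiliary node $0$, and let $\mathcal P_v^+=\mathcal P_v\cup\{\{0\}\}$. We call $\sigma\in\prod_v\mathcal P_v^+$ a *completion* if its skeleton is a spanning tree of $V\cup\{0\}$. Write

$$
Z(\sigma)=\{v\in V:\sigma_v=\emptyset\},
$$

and let $\Sigma_k$ be the set of completions with $|Z(\sigma)|\le k$. Let $g(\sigma)$ be the model obtained by changing each $\{0\}$ to $\emptyset$.

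**Theorem 1** *The map $\sigma\mapsto g(\sigma)$ takes $\Sigma_k$ onto $G_k$.*

Indeed, the skeleton of $g(\sigma)$ lies in a tree. That tree has $R$ edges, so $\sum_v(|\sigma_v|-1)=0$. Separating the positive and negative terms gives

$$
e(g(\sigma))=|Z(\sigma)|.\tag{3}
$$

Conversely, each component of a polytree $g$ has fewer arcs than nodes, and hence has a node without parents. Give one such node in each component the parent set $\{0\}$. The result is a completion $\sigma$ with $g(\sigma)=g$, and (3) applies.

### 2.2 SPANNING TREES REPRESENTED AS A DETERMINANT

Let $F$ be a field of characteristic two. Take weights $b_{v,S}\in F$ for $S\in\mathcal P_v^+$, and write $b^\sigma=\prod_v b_{v,\sigma_v}$. With variables $z_1,\dots,z_R$ and the convention $z_0=0$, define

$$
f_v(z)=\sum_{S\in\mathcal P_v^+,\ S\neq\emptyset}b_{v,S}\prod_{u\in S}(z_u+z_v).\tag{4}
$$

Write $f(z)=Mz+h(z)$. The $R\times R$ matrix $M$ collects the terms with $|S|=1$, and $h$ collects those with $|S|\ge2$. Let $J(z)=(\partial f_v/\partial z_u)_{v,u\in V}$.

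Suppose that $\det M\ne0$. With new variables $y_1,\dots,y_R$, put $\beta=(b_{v,\emptyset}\,y_v)_{v\in V}$ and

$$
a^{(0)}=0,\qquad a^{(i+1)}=M^{-1}\big(\beta+h(a^{(i)})\big),\qquad D(y)=\det J(a^{(k)}).\tag{5}
$$

Thus $D$ is a polynomial in $y$ over $F$.

**Theorem 2** *Suppose that $\det M\neq0$. For every $Z\subseteq V$ with $|Z|\le k$, the coefficient of $\prod_{v\in Z}y_v$ in $D$ is*

$$
\sum_{\sigma\in\Sigma_k:\ Z(\sigma)=Z}b^\sigma .
$$

(Appendix A contains the proof.)

**Example 1** *Let $R=3$ and $k=1$. Each node $v$ has the choices $\emptyset$ and $\{0\}$, with weights $1$ and $p_v$. Node 1 also has $\{3\}$ with weight $r$, and node 3 has $\{1,2\}$ with weight $q$. Then $a=a^{(1)}$ has entries $a_2=y_2/p_2$, $a_3=y_3/p_3$ and $a_1=(y_1+ra_3)/(p_1+r)$. Hence*

$$
D=\det\begin{pmatrix}p_1+r&0&r\\0&p_2&0\\ q(a_2+a_3)&q(a_1+a_3)&p_3+q(a_1+a_2)\end{pmatrix}
=(p_1+r)p_2p_3+qp_2y_1+qp_1y_2 .
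$$

*The last two terms are the two completions of $1\to3\leftarrow2$. The terms containing $qr$, which would join nodes 1 and 3 twice, have cancelled.*

It remains to collect these coefficients without listing the sets $Z$. Fix distinct nonzero $\gamma_1,\dots,\gamma_R\in F$. The Vandermonde determinant

$$
\Delta(Z)=\det(\gamma_v^{\,i-1})_{v\in Z,\ 1\le i\le|Z|},\qquad \Delta(\emptyset)=1,
$$

is never zero. Define

$$
\Psi=\sum_{\sigma\in\Sigma_k}\Delta(Z(\sigma))\,b^\sigma.\tag{6}
$$

For $I\subseteq\{1,\dots,k\}$, let $\eta_I\in F^R$ have $v$-th entry $\sum_{i\in I}\gamma_v^{\,i-1}$. We write $[s^j]$ for the coefficient of $s^j$, and set $\max\emptyset=0$.

**Theorem 3** *If $\det M\ne0$, then*

$$
\Psi=\sum_{I\subseteq\{1,\dots,k\}}\ \sum_{j=\max I}^{k}[s^j]\,D(s\eta_I).\tag{7}
$$

*The right-hand side can be computed with $O(2^k(k+1)^3(L+R^3))$ operations in $F$, storing a number of field elements polynomial in $L$.*

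(Appendix B contains the proof.)

## 3 DISCUSSION ASSUMING LENGTH FUNCTIONS

### 3.1 GENERAL CASE

We first treat lengths that are integers, such as the numbers of bits that a code spends on the individual attributes.

**Assumption 1** *The cost of a model is $c(g)=\sum_v c(v,\pi_v)$, where the values $c(v,S)\in\{0,\dots,W\}$, $S\in\mathcal P_v$, are given and $W\ge1$.*

Set $N=R(W+1)$ and $K=1+R\lceil\log 2L\rceil$. Let $F$ be the smallest field of characteristic two with

$$
|F|\ge\max\{2N+2,\ 8RK\}.
$$

The following procedure takes costs in $\{0,\dots,W+1\}$ on the lists $\mathcal P_v^+$. Its purpose is to compute the least value of $\sum_v c(v,\sigma_v)$ over $\Sigma_k$.

**Procedure** VALUE$(c)$

**begin**

1. Draw all $x_{v,S}$, $S\in\mathcal P_v^+$, independently and uniformly from $F$.
2. For each of $2N+1$ distinct nonzero $t\in F$, set $b_{v,S}=x_{v,S}\,t^{c(v,S)}$. If $\det M\neq0$, compute $\Psi(t)$ by (7).
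3. If fewer than $N+1$ values were obtained, return $\infty$. Otherwise interpolate a polynomial of degree at most $N$ through $N+1$ of them.
4. Return the least exponent with a nonzero coefficient, or $\infty$ if there is none.

**end.**

The model itself is found by halving the lists. A rejected candidate stays on its list with a penalty, because deleting it could make $M$ singular.

**Algorithm 1**

**begin**

1. For each $v$, set $c(v,\{0\}):=c(v,\emptyset)$ and $Q_v:=\mathcal P_v^+$.
2. Set $c^*:=\mathrm{VALUE}(c)$.
3. **while** some $Q_v$ has more than one member **do**
   - (a) Split $Q_v$ into $Q'$ and $Q''$, with sizes differing by at most one.
   - (b) Obtain $c'$ from $c$ by adding $1$ to $c(v,S)$ for all $S\in Q''$.
   - (c) **if** $\mathrm{VALUE}(c')=c^*$ **then** set $c:=c'$ and $Q_v:=Q'$; **else** add $1$ to $c(v,S)$ for all $S\in Q'$ and set $Q_v:=Q''$.
4. Let $\sigma_v$ be the remaining member of $Q_v$. Output $g(\sigma)$ if it lies in $G_k$, and the model without arcs otherwise.

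**end.**

**Theorem 4** *Under Assumption 1, Algorithm 1 always outputs a member of $G_k$. With probability at least $3/4$ the output has minimum cost in $G_k$. The running time is*

$$
\tilde O\big(2^k(k+1)^3R^2(L+R^3)\,W\big),
$$

*and the space is polynomial in $L$ and $W$, independently of $k$.*

(Appendix C contains the proof.)

Keeping the best of $m$ independent runs lowers the error probability to $4^{-m}$.

### 3.2 DISCUSSION ASSUMING THE MDL CRITERION

The lengths in (1) are real numbers. However, a useful parent set never costs more than the empty set, whose length is bounded in terms of $n$ and $\alpha$. Rounding therefore gives an additive guarantee on the length of the whole database.

**Theorem 5** *Fix $d\ge2$ and let $0<\varepsilon\le1$. Let the candidates be all parent sets of size at most $d$. A randomized algorithm computes from the $n$ records a model $\hat g\in G_k$ such that, with probability at least $3/4$,*

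$$
l(\hat g)\le\min_{g\in G_k}l(g)+\varepsilon .
$$

*Its running time is $\tilde O\big(2^k(k+1)^3R^{d+4}(n+\alpha)/\varepsilon\big)$.*

(Appendix D contains the proof.)

The criterion (1) is itself derived in [1] only up to $O(1)$ bits, so $\varepsilon=1$ already matches its accuracy. If $\varepsilon$ is less than the gap between the two smallest distinct values of $l$ on $G_k$, a successful run returns an exact minimizer. For $k=0$, Suzuki's greedy algorithm remains faster.

Rounding also applies to scores of unrestricted size. Suppose that rational gains $w(v,S)$, with $w(v,\emptyset)=0$, are to be maximized over $G_k$. Discard the sets with negative gain or with more than $k+1$ elements. Let $w_{\max}$ be the largest remaining gain; the case $w_{\max}=0$ is trivial. A single remaining parent set forms a $k$-branching, so the optimum is at least $w_{\max}$. Apply Theorem 4 with

$$
\delta=\varepsilon w_{\max}/R,\qquad W=\lfloor R/\varepsilon\rfloor,\qquad c(v,S)=W-\lfloor w(v,S)/\delta\rfloor .
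$$

The loss is at most $R\delta=\varepsilon w_{\max}$. We thus obtain at least $1-\varepsilon$ times the optimal gain, in time $2^k$ times a polynomial in $1/\varepsilon$ and the binary input length.

### 3.3 DISCUSSION WITHOUT ASSUMING POLYTREES

The excess (2) makes sense for every directed acyclic graph. Theorem 4 does not extend to that range unless the clique problem has a randomized fixed-parameter algorithm.

**Theorem 6** *It is W[1]-hard, with parameter $k$, to decide whether some directed acyclic model of excess at most $k$ has cost zero. This holds even if all costs are $0$ or $1$ and all candidate sets have at most two elements.*

(Appendix E contains the proof.)

The proof is a clique reduction of the kind used for other restrictions on networks in [4,17]. It concerns general costs rather than the particular lengths (1).

## 4 Concluding Remarks

We have obtained:

- a determinant formula for polytrees that extends the matrix-tree theorem in characteristic two;
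- a randomized $2^k\,\mathrm{poly}(L,W)$ algorithm for optimal $k$-branchings; and
- MDL selection to within any inverse-polynomial number of bits, in polynomial time, over polytrees with bounded parent sets and logarithmic excess.

The following questions remain:

1. Is there a deterministic fixed-parameter algorithm?
2. Can the factor $W$ in Theorem 4 be replaced by a polynomial in $\log W$?
3. Can the factor $2^k$ be reduced? We claim no lower bound. The bound for polytree learning in [7] assumes the Set Cover Conjecture, of which refutations have recently been announced [18,19].

## Appendix A Proof of Theorem 2

Let $B$ be the quotient of $F[y_1,\dots,y_R]$ by the ideal generated by all $y_v^2$ and all monomials of degree $k+1$. The monomials $y^Z=\prod_{v\in Z}y_v$ with $|Z|\le k$ form a basis of $B$. It therefore suffices to prove that

$$
D=\sum_{\sigma\in\Sigma_k}b^\sigma y^{Z(\sigma)}\quad\text{in }B.\tag{A.1}
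$$

Let $\mathfrak m$ be the ideal of $B$ generated by the $y_v$. Since squaring is additive in characteristic two,

$$
\mathfrak m^{k+1}=0,\qquad \mu^2=0\ \text{ for every }\mu\in\mathfrak m.\tag{A.2}
$$

Let $C=B[z_1,\dots,z_R]/(z_1^2,\dots,z_R^2)$. It is a free $B$-module whose basis is the set of squarefree monomials in $z$. For $p\in C$, let $\tau(p)\in B$ be the coefficient of $z_1\cdots z_R$. We compute

$$
\Phi=\tau\Big(\prod_{v\in V}\big(\beta_v+f_v(z)\big)\Big)
$$

in two ways.

**Step 1: expansion over completions.** Consider a product of $m$ linear forms in $z$ with coefficients in $B$. If $m\ne R$, its image under $\tau$ is zero. If $m=R$, its image is the permanent of the coefficient matrix, which equals the determinant in characteristic two.

By (4),

$$
\Phi=\sum_{\sigma\in\prod_v\mathcal P_v^+}b^\sigma y^{Z(\sigma)}\ \tau\Big(\prod_{v}\prod_{u\in\sigma_v}(z_u+z_v)\Big).
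$$

The inner product has one linear form for each edge of the skeleton of $\sigma$. Only skeletons with $R$ edges can therefore contribute.

If such a skeleton has a cycle, the forms along the cycle sum to zero, and the determinant vanishes. Otherwise the skeleton is a spanning tree of $V\cup\{0\}$. The forms along the path from $v$ to $0$ then sum to $z_v$, for every $v$. The coefficient matrix is thus invertible over the two-element field, and its determinant is $1$.

Since $y^Z=0$ for $|Z|>k$, it follows that $\Phi$ equals the right-hand side of (A.1).

**Step 2: a common zero of the factors.** Regard (5) as a recursion over $B$. The entries of $\beta$ lie in $\mathfrak m$ and $h$ has no constant term, so the entries of every $a^{(i)}$ lie in $\mathfrak m$.

Suppose that $a$ and $a'$ have entries in $\mathfrak m$ and that $a-a'$ has entries in $\mathfrak m^i$. Each monomial of $h$ has degree at least two. Replacing its factors one at a time shows that $h(a)-h(a')$ has entries in $\mathfrak m^{i+1}$.

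By induction on $i$, the vector $a^{(i+1)}-a^{(i)}$ has entries in $\mathfrak m^{i+1}$. Hence $a^{(k+1)}=a^{(k)}$ by (A.2). With $a=a^{(k)}$ this says $Ma=\beta+h(a)$, or, in characteristic two,

$$
\beta+f(a)=0.\tag{A.3}
$$

**Step 3: translation.** By (A.2), $(z_v+a_v)^2=0$ in $C$. The substitution $z_v\mapsto z_v+a_v$ therefore defines a $B$-algebra homomorphism from $C$ to itself. It sends each squarefree monomial to itself plus terms of lower degree in $z$, so it preserves $\tau$. Thus

$$
\Phi=\tau\Big(\prod_v\big(\beta_v+f_v(z+a)\big)\Big).
$$

By (A.3),

$$
\beta_v+f_v(z+a)=\sum_{u\in V}J_{vu}(a)z_u+(\text{terms of degree at least two in }z).
$$

There are $R$ factors, and none has a constant term. The part of degree $R$ in their product is therefore the product of their linear parts. By the first observation of Step 1,

$$
\Phi=\det J(a)=D\quad\text{in }B.
$$

This proves (A.1). ∎

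## Appendix B Proof of Theorem 3

Fix $0\le j\le k$, and let $D_j$ be the homogeneous part of $D$ of degree $j$. Put

$$
\lambda_v=\sum_{i=1}^j\gamma_v^{\,i-1}\xi_i,\qquad P(\xi_1,\dots,\xi_j)=D_j(\lambda_1,\dots,\lambda_R).
$$

Then $P$ is homogeneous of degree $j$. Its value at the indicator vector of $I\subseteq\{1,\dots,j\}$ is $D_j(\eta_I)=[s^j]D(s\eta_I)$.

Sum these values over $I$. A monomial involving exactly $m$ of the variables is counted $2^{j-m}$ times, so it survives only if $m=j$. The only such monomial of degree $j$ is $\xi_1\cdots\xi_j$. Therefore

$$
\sum_{I\subseteq\{1,\dots,j\}}[s^j]D(s\eta_I)=[\xi_1\cdots\xi_j]\,P.\tag{B.1}
$$

A monomial of $D_j$ divisible by some $y_v^2$ contributes nothing to the right-hand side, because $\lambda_v^2=\sum_i\gamma_v^{\,2i-2}\xi_i^2$. For $|Z|=j$, the coefficient of $\xi_1\cdots\xi_j$ in $\prod_{v\in Z}\lambda_v$ is a permanent, equal to $\Delta(Z)$. By Theorem 2, both sides of (B.1) thus equal

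$$
\sum_{\sigma\in\Sigma_k:\ |Z(\sigma)|=j}\Delta(Z(\sigma))\,b^\sigma .
$$

Summing over $j$ gives (7).

For the operation count, first form $M$ and $M^{-1}$ with $O(L+R^3)$ field operations. For each $I$, run (5) with $y=s\eta_I$ in the ring $F[s]/(s^{k+1})$. A ring operation, including the inversion of a unit, takes $O((k+1)^2)$ field operations. The work for one $I$ has three parts.

1. Each of the $k$ iterations takes $O(L+R^2)$ ring operations.
2. The matrix $J(a^{(k)})$ takes $O(L+R^2)$ ring operations. For each term $(v,S)$ of (4), prefix and suffix products give all the products with one factor omitted in $O(|S|)$ operations. The product omitting the factor of $u$, multiplied by $b_{v,S}$, is added to entry $(v,v)$ and, if $u\neq0$, to entry $(v,u)$.
3. Since $a^{(k)}\equiv0 \pmod s$, we have $J(a^{(k)})\equiv M\pmod s$. As $M$ is invertible, Gaussian elimination finds at each stage a pivot with nonzero constant term. Such a pivot is a unit, so the determinant takes $O(R^3)$ ring operations.

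There are $2^k$ sets $I$, which gives the stated bound. They are processed one at a time in the same working space. ∎

## Appendix C Proof of Theorem 4

First consider one call of VALUE, with costs $c$ in $\{0,\dots,W+1\}$. Write $c(\sigma)=\sum_v c(v,\sigma_v)$, and let $m$ be the minimum of $c$ over $\Sigma_k$. This set is nonempty, since every node may choose $\{0\}$. We use the Schwartz–Zippel lemma [20]: a nonzero polynomial of total degree at most $R$ vanishes at a uniformly random point with probability at most $R/|F|$.

Regard $\det M$ as a polynomial in $x$ and $t$. At $t=1$ it has degree at most $R$ in $x$. It is nonzero there, because $M$ becomes the identity when all $x_{v,\{0\}}$ are $1$ and the other variables are $0$. So, except with probability $R/|F|$, the drawn $x$ makes $\det M$ a nonzero polynomial in $t$. Its degree is at most $N$, and hence at least $N+1$ of the $2N+1$ points have $\det M\ne0$.

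In that case Theorem 3 shows that the procedure recovers the polynomial

$$
\Psi(t)=\sum_{\sigma\in\Sigma_k}\Delta(Z(\sigma))\Big(\prod_v x_{v,\sigma_v}\Big)t^{c(\sigma)},
$$

whose degree is at most $N$. No exponent below $m$ occurs. Distinct completions give distinct monomials in $x$, and $\Delta$ is never zero. The coefficient of $t^m$ is therefore a nonzero polynomial of degree $R$ in $x$. Altogether, the call returns $m$ except with probability at most $2R/|F|$.

Each list $\mathcal P_v^+$ has at most $2L$ members, so Algorithm 1 makes at most $K$ calls. A candidate is penalized only when it leaves $Q_v$, or temporarily in step 3(b), so all costs stay at most $W+1$. Each call uses fresh random elements. Hence all calls are correct with probability at least $1-2RK/|F|\ge3/4$.

Assume that they are correct. Let $c_0$ be the costs after step 1, so that $c^*=\min_{\Sigma_k}c_0$. The loop preserves two properties:

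- $c(v,S)=c_0(v,S)$ for $S\in Q_v$, and $c(v,S)=c_0(v,S)+1$ otherwise;
- some $\sigma\in\Sigma_k\cap\prod_vQ_v$ has $c_0(\sigma)=c^*$.

The first is immediate. For the second, note that $\min_{\Sigma_k}c'=c^*$ holds exactly when some $c_0$-optimal member of $\Sigma_k$ incurs no penalty under $c'$. This means that it lies in $\prod_uQ_u$ and has $\sigma_v\in Q'$. If there is no such member, the one supplied by the second property has $\sigma_v\in Q''$. Step 3(c) thus keeps a suitable half in either case.

At termination $\prod_vQ_v$ has one member $\sigma$, which minimizes $c_0$ over $\Sigma_k$. Since $c_0(v,\{0\})=c_0(v,\emptyset)$, the map in Theorem 1 preserves costs. Hence $g(\sigma)$ has minimum cost in $G_k$.

Each call makes $O(N)$ evaluations by Theorem 3 and one interpolation. Interpolation takes $\tilde O(N)$ field operations [21, Chapter 10]. The field has $O(RW+R^2\log 2L)$ elements. It can be constructed in time $\tilde O(|F|)$ by testing polynomials for irreducibility, and its operations take polylogarithmic time. Multiplying by $K=\tilde O(R)$ calls, with $N=O(RW)$, gives the time bound. The space bound follows from Theorem 3 and the $O(N)$ stored values. ∎

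## Appendix D Proof of Theorem 5

Put $\delta=\varepsilon/(2R)$. For each of the $O(R^{d+1})$ candidates, sort the records to obtain the counts, and compute a nonnegative integer $c(v,S)$ with

$$
|\delta\,c(v,S)-l_v(S)|\le\delta .
$$

This takes time $\tilde O(nR^{d+1})$. Every model then satisfies $|\delta c(g)-l(g)|\le\varepsilon/2$.

Delete each candidate with $c(v,S)>c(v,\emptyset)$. Replacing a parent set by $\emptyset$ keeps a model in $G_k$, so the minimum of $c$ is unchanged. The remaining costs are at most

$$
1+\frac{n\log\alpha+\frac{\alpha}{2}\log n}{\delta}=\tilde O\big(R(n+\alpha)/\varepsilon\big).
$$

Apply Theorem 4 with this bound on $W$ and with $L+R^3=O(R^{d+1})$. The running time is as stated. If the run succeeds and $g^*$ minimizes $l$ over $G_k$, then

$$
l(\hat g)\le\delta c(\hat g)+\varepsilon/2\le\delta c(g^*)+\varepsilon/2\le l(g^*)+\varepsilon . \qquad ∎
$$

## Appendix E Proof of Theorem 6

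In Partitioned Clique, a graph is given with its vertices divided into $\kappa\ge2$ classes, and one asks for a clique with one vertex in each class. This problem is W[1]-hard with parameter $\kappa$ [22].

Put $m=\binom\kappa2$, and let $E_1,\dots,E_m$ be the edge sets between the $m$ pairs of classes. Create a node for each vertex, a node for each of these edges, and further nodes $r,s_0,\dots,s_m$. The parent sets of cost zero are as follows.

| Node | Parent sets of cost zero |
|---|---|
| $r$ and $s_0$ | $\emptyset$ |
| a vertex $u$ | $\{s_m\}$ and $\{r,s_0\}$ |
| an edge $uu'$ | $\{s_m\}$ and $\{u,u'\}$ |
| $s_i$, $1\le i\le m$ | $\{s_{i-1},e\}$ for each $e\in E_i$ |

Every node other than $r$ and $s_0$ also has the candidate $\emptyset$, at cost one. Set $k=2m+\kappa$.

Suppose that the clique exists. Give its vertices and edges their parent sets of size two, and let $s_i$ use the clique edge in $E_i$. Give all other vertex and edge nodes the parent $s_m$. This model is acyclic, has cost zero, and has excess $k$.

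Conversely, take an acyclic model of cost zero and excess at most $k$. Each $s_i$ with $i\ge1$ selects an edge $e_i\in E_i$. This edge is an ancestor of $s_m$, so it cannot have $s_m$ as a parent and must select its two endpoints. Those endpoints are also ancestors of $s_m$, so they must select $\{r,s_0\}$.

The excess is thus at least $2m$ plus the number of distinct endpoints of $e_1,\dots,e_m$. There are consequently at most $\kappa$ endpoints. Each class contains at least one of them, and hence exactly one. The edges $e_1,\dots,e_m$ therefore form the required clique. ∎
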